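# Single Layer Associative Memory Networks with Prescribed Domains of Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract**— *We ask which domains of attraction are possible for an iterated logistic layer with no hidden units. The stored patterns are arbitrary apart from at most eight fixed bits. Any assignment of patterns to finitely many real inputs with positive last coordinate is realized exactly. Any measurable assignment on the unit cube that ignores eight coordinates is realized outside a set of arbitrarily small volume. If each input coordinate may first be scaled and shifted, every Borel assignment is realized with probability arbitrarily close to one. With an affine readout, n units then approximate in measure every Borel function of n ≥ 6 variables, and fewer units do not suffice. The weights are asymmetric, and no bound is given on their size, their precision or the recall time.*

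**Keywords**—Domains of attraction, Autoassociative memory networks, Feedback, Escape times, Universal approximation, Minimal width.

## 1. INTRODUCTION

An associative memory is described by the patterns that it stores and by the way it divides the inputs among them. This paper concerns the second question.

Niijima (1996) attached a convex, cone-like domain to each pattern of a single layer logistic network. He enlarged these domains by feeding the outputs back, as a remedy for the limitations of one layer (Minsky & Papert, 1969). How much of the limitation survives the feedback was left undetermined. Some of it does. For networks no wider than their input, the complement of a domain of attraction has no bounded component (Beise & Dias Da Cruz, 2020).

With additional units, iteration is known to be powerful. Sigmoid networks simulate Turing machines (Kilian & Siegelmann, 1996). Zhang, Lu and Zhao (2023) approximate continuous functions of $n$ variables by iterating a ReLU block of width $69n+48$ and depth 5 between two affine maps. Rates and width requirements for one iterated ReLU layer are studied in arXiv:2612.30035. When every layer has its own weights, leaky ReLU networks of width $n\ge2$ are universal in $L^p$ (Cai, 2023).

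Here we keep Niijima's network, with one logistic layer, one weight matrix and one unit for each pixel. We show that its domains of attraction can be prescribed almost at will. The method is to let a unit leave an unstable fixed point. The step at which it leaves is an integer, so a smooth unit can round its own content without help from another unit.

Section 2 analyzes this escape. Section 3 shows that two escape times can store any finite table. Computing with firing times goes back to spiking networks (Maass, 1997; Mostafa, 2018). Storing a table by floors and exponentials, or by an irrational winding, is an idea from fixed-size approximators (Shen, Yang & Zhang, 2021; Yarotsky, 2021).

Section 4 treats the unmodified network. It realizes any recall rule on a finite set of inputs with positive last coordinate (Theorem 1). Up to small volume, it realizes any measurable rule on the cube that ignores eight coordinates (Theorem 2). The patterns share six and eight fixed bits, respectively.

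Section 5 allows a gain and an offset on each input line. Every Borel rule can then be approximated in measure, with five fixed bits (Theorem 3). The same construction determines the minimal width for approximating scalar functions of at least six variables in measure (Theorem 4). Section 6 states the limitations.

## 2. ESCAPE TIMES OF A SINGLE UNIT

We consider the network

$$x(t+1)=\varphi(x(t)),\qquad \varphi_i(x)=f(W_i\cdot x-\theta_i),\qquad f(u)=\frac1{1+e^{-u}},\qquad i=1,\dots,n. \tag{1}$$

For an attracting fixed point $p$, let $\mathrm{Dom}(p)$ be the set of $x\in R^n$ with $\varphi^t(x)\to p$. Distances are measured in the maximum norm.

Fix a unit $i$ and write $x$ for $x_i$. Its *gain* is $\Gamma=w_{ii}$, which is assumed large. Its *drive* is

$$\beta(t)=\ln\Gamma-\theta_i+\sum_{l\ne i}w_{il}x_l(t).$$

Put $g(z)=\Gamma f(z-\ln\Gamma)$ and define $z$ by $x=g(z)/\Gamma$. Then

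$$z(t+1)=\Gamma x(t)+\beta(t)=g(z(t))+\beta(t). \tag{2}$$

The *mirror variable* $\bar x=1-x$ obeys the same equation with the drive

$$\bar\beta=2\ln\Gamma-\Gamma-\beta. \tag{3}$$

The function $g$ is increasing, and it is convex for $z\le\ln\Gamma$. As $\Gamma\to\infty$, it tends to $e^z$ locally uniformly with its derivatives.

Given a *multiplier* $\lambda\in(1,2]$, define $z^*\in(0,\ln\Gamma)$ by $g'(z^*)=\lambda$. Put $\beta^*=z^*-g(z^*)$ and $\psi=g+\beta^*$. The numbers $z^*$ and $\beta^*$ are bounded, and they are continuous in $\lambda$ down to $\lambda=1$.

The point $z^*$ is a repelling fixed point of $\psi$. The classical Koenigs linearization

$$\Phi(s)=\lim_{j\to\infty}\psi^j(z^*+\lambda^{-j}s)$$

is smooth and increasing on $R$, and it satisfies

$$\Phi(0)=z^*,\qquad \Phi(\lambda s)=\psi(\Phi(s)),\qquad \Phi'(s)=\prod_{j\ge1}\frac{g'(\Phi(\lambda^{-j}s))}{\lambda}.$$

For fixed $\lambda$ we have $\Phi'(s)=1+O(s)$ near 0, uniformly in $\Gamma$.

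Define $s_\Gamma$ by $\Phi(s_\Gamma)=\ln\Gamma$. The product formula shows that $\Phi$ is convex for $s\le\lambda s_\Gamma$. Hence $\Phi'\ge1$ on $[0,\lambda s_\Gamma]$ and $s_\Gamma\le\ln\Gamma$. Also $s_\Gamma$ is bounded away from 0 for fixed $\lambda$.

Under the constant drive $\beta^*$, the orbits leaving $z^*$ are $x(t)=Y(\lambda^ts)$, where

$$Y(s)=g(\Phi(s_\Gamma s))/\Gamma .$$

We have $Y(0)=O(1/\Gamma)$ and $Y(1)=1/2$, and $Y$ is convex on $[0,1]$. For $0<\delta\le1/2$, convexity of $\Phi$ gives

$$\Phi(\lambda^{-\delta}s_\Gamma)\le\lambda^{-\delta}\ln\Gamma+z^*,\qquad \Phi(\lambda^{\delta}s_\Gamma)\ge\lambda^{\delta}\ln\Gamma-z^*.$$

Therefore the escape is abrupt:

$$Y(\lambda^{-\delta})=O(\Gamma^{-c}),\qquad 1-Y(\lambda^{\delta})=O(\Gamma^{-c}),\qquad c=1-\lambda^{-\delta}. \tag{4}$$

We also need two trapping intervals. Take $z_0$ slightly below the smaller solution of $g'=1$, so that $g'(z_0)<1$ and $\psi(z_0)<z_0$ with margins depending only on $\lambda$. Put

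$$I_0=[0,\,g(z_0)/\Gamma]\subset[0,2/\Gamma],\qquad I_1=[1-e^{-\Gamma/4},1].$$

For drives close enough to $\beta^*$, the unit maps each interval into itself as a contraction. Moreover, if $x(t)\ge3/4$ and $\beta(t)\ge-\Gamma/3$, then $x(t+1)\in I_1$.

Our networks depend on a parameter $\Lambda$, which tends to infinity after everything else has been chosen. We use the following terms.

- A gain is *fixed* if it does not depend on $\Lambda$, and *growing* if it equals $\Lambda^N$ for a constant $N\ge1$.
- A quantity is *negligible* if it is $O(\Lambda^{-c})$ for some $c>0$.
- A *delay* is a nonnegative integer of size $O(\ln\ln\Lambda)$ that does not depend on the input.

Multipliers do not depend on $\Lambda$. All estimates are uniform on the set of inputs under consideration.

**LEMMA 1.** Let $m<k$ be delays, put $\eta=s_\Gamma\lambda^{-k}$, and assume $\eta\lambda^m\to0$. Let $z(0)=z^*+e$ and $\beta(t)=\beta^*+b(t)$, where

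$$\sup_t|b(t)|=O(\eta\lambda^m),\qquad |e|+\sum_{t\ge0}\lambda^{-t-1}|b(t)|=O(\eta),$$

$$e+\sum_{t\ge0}\lambda^{-t-1}b(t)=\eta\,(S+o(1)). \tag{5}$$

Here $S$ depends on the input but not on $\Lambda$, and is bounded away from 0. If the gain is growing, assume that whenever $S>0$ the number $\log_\lambda S$ has distance at least $\delta>0$ from the integers. Then the following hold.

(a) If $t-m\to\infty$ and $\eta\lambda^t\to0$, then $z(t)-z^*=\eta\lambda^t(S+o(1))$.

(b) For a fixed gain, $x(k+j)\to Y(\lambda^jS)$ for each integer $j$, and $x(t)-Y(0)=O(\lambda^{t-k})$ for $t\le k$.

(c) For a growing gain, $x(t)=\mathbf 1[t\ge k+D]+O(\Gamma^{-c})$ for all $t$, where $c=c(\lambda,\delta)>0$ and

$$D=\lceil-\log_\lambda S\rceil\ \text{ if }S>0,\qquad D=\infty\ \text{ if }S<0. \tag{6}$$

(d) For large $\Lambda$, $x(t)$ eventually stays in $I_1$ if $S>0$, and in $I_0$ if $S<0$.

*Proof.* Put $s(t)=\Phi^{-1}(z(t))$. Since $\Phi(s(t+1))=\Phi(\lambda s(t))+b(t)$, there is an intermediate point $\xi_t$ with

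$$s(t+1)=\lambda s(t)+b(t)/\Phi'(\xi_t).$$

Take any $m'$ with $m'-m\to\infty$ and $\eta\lambda^{m'}\to0$. By induction, $s(t)=O(\eta\lambda^t)$ and $\Phi'(\xi_t)=1+o(1)$ up to time $m'$. The terms of (5) with $t\ge m'$ have total modulus $O(\eta\lambda^{m-m'})=o(\eta)$. Thus $s(m')=\eta\lambda^{m'}(S+o(1))$, which proves (a).

The same tail estimate shows that

$$s(t)=s_\Gamma\lambda^{t-k}(S+o(1)),\qquad t\ge m', \tag{7}$$

as long as $1/\Phi'(\xi_t)$ stays bounded. For a fixed gain this is so up to time $k+j$, for every $j$. This gives (b).

Suppose that the gain is growing and $S>0$. Then $\lambda^{D-1}S\le\lambda^{-\delta}$ and $\lambda^\delta\le\lambda^DS\le\lambda^{1-\delta}$. Since $\Phi'\ge1$ on $[0,\lambda s_\Gamma]$, formula (7) holds up to time $k+D$. By (4) with $\delta/2$, we obtain (c) up to that time.

For either kind of gain and $S>0$, the value $x(t)$ therefore exceeds $3/4$ at some time, and it lies in $I_1$ from the next step on. This finishes the case $S>0$.

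If $S<0$, then $z^*-z(m')$ is positive and of exact order $\eta\lambda^{m'}$. The function $\psi(z)-z$ is convex on $[z_0,z(m')]$. It is thus at most $-c'\eta\lambda^{m'}$ there, which dominates $b(t)$. So $z(t)$ decreases until it is at most $z_0$, and then $x(t)$ stays in $I_0$. In particular $x(t)=O(1/\Gamma)$ for all $t$. ■

If the drive satisfies the hypotheses only up to some time, (a)–(c) remain valid up to that time.

## 3. COMPUTATION WITH ESCAPE TIMES

We call a unit operated as in Lemma 1 a *gate*, $S$ its *score*, and $D$ its *code*. The condition on $\log_\lambda S$ is called *regularity*. When $S$ takes finitely many nonzero values, regularity is achieved by multiplying $S$ by a constant arbitrarily close to 1.

Suppose that a signal $y(t)\in[0,1]$ equals $\mathbf 1[t\ge k'+D']$ up to a negligible error, where $k'$ is a delay and $D'$ is a code. It is enough that this holds up to a time exceeding $k'$ by an amount that tends to infinity. If $y$ enters the drive of a gate with the weight

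$$\eta\,r\,(\lambda-1)\lambda^{k'}, \tag{8}$$

then it contributes $r\lambda^{-D'}$ to the score, where $\lambda^{-\infty}=0$. With $e=\eta S_0$ we thus obtain any score of the form

$$S=S_0+\sum_j r_j\lambda^{-D_j}. \tag{9}$$

A gate of fixed gain, with multiplier $\lambda'>\lambda$, delay $k'$, score $S'$ and profile $Y$, can also be used as a source. Its signal is $x(t)-Y(0)$, with the weight (8). By Lemma 1(b) and dominated convergence, its contribution is

$$r(\lambda-1)\sum_{j\in Z}\lambda^{-j-1}\bigl(Y(\lambda'^jS')-Y(0)\bigr). \tag{10}$$

Any finite acyclic circuit of such gates can be realized. Choose the delays one after another in the form $\lceil a\ln\ln\Lambda\rceil$, with each constant $a$ large. Let $m$ be the largest delay among the sources of a gate. Since $s_\Gamma=O(\ln\Lambda)$, we get $\eta\lambda^m\to0$. In fact the weights (8) can be made smaller than any prescribed power of $1/\ln\Lambda$. On the other hand $\eta\ge(\ln\Lambda)^{-O(1)}$, so negligible errors are $o(\eta)$ and do not affect the scores.

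Now let $\lambda\downarrow1$. For finite $D$ we have $(1-\lambda^{-D})/\ln\lambda\to D$. In general $\lambda^{-D}\to\mathbf 1[D<\infty]$. The expression (10) tends to $r(Y(\pm\infty)-Y(0))$, with the sign of $S'$. We obtain the following principle.

**(A)** *If its multiplier is close enough to 1, the score of a gate can approximate, to any accuracy, a given affine function of earlier finite codes and of the bits $\mathbf 1[S'>0]$ of earlier gates.*

The rounding in (6) supplies the nonlinearity.

**LEMMA 2.** Let the code $D_0$ take finitely many integer values. Let $y\in[0,1]$ be any function of $D_0$, and let $\varepsilon>0$. There are two regular gates $A,B$ of growing gain, fed by $D_0$ alone, such that an affine function of $D_0,D_A,D_B$ is within $\varepsilon$ of $y$.

*Proof.* Take a transcendental number $\gamma>\max D_0$ and put $w=\gamma-D_0$. The numbers $\ln w$, for the different values of $D_0$, are linearly independent over the rationals. Indeed, a relation among them would make $\gamma$ algebraic.

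For $\lambda=e^{1/\alpha}$, the score $S=\alpha(\lambda^w-1)$ is positive and of the form (9). As $\alpha\to\infty$,

$$\tau(\alpha):=-\log_\lambda S=-\alpha\ln w-w/2+O(1/\alpha).$$

Let $A$ be this gate. Let $B$ be the same gate with $N\alpha$ in place of $\alpha$, its score being slightly rescaled for regularity. Then $D_B=\tau(N\alpha)+O(1)$, and so

$$D_A-\frac{D_B}{N}+\frac{\gamma-D_0}{2}=\lceil\tau(\alpha)\rceil-\tau(\alpha)+O\Bigl(\frac1\alpha+\frac1N\Bigr).$$

Kronecker's theorem says that a half-line whose direction has rationally independent components is dense modulo 1. We apply it to the vector of the numbers $\alpha\ln w$. It gives arbitrarily large $\alpha$ such that, for every value of $D_0$, the number $\lceil\tau(\alpha)\rceil-\tau(\alpha)$ lies in $(0,1)$ and is within $\varepsilon/2$ of $y$. It remains to take $\alpha$ and $N$ large. ■

**LEMMA 3.** Let $V\in\{0,1\}^d$ be any function of the code $D_0$ in Lemma 2. Using two gates $A,B$, we can give $d$ further gates nonzero scores $S_i$ such that $S_i>0$ exactly when $V_i=1$. These $d$ gates may have any given large fixed gains, or growing gains. Their multipliers may be taken arbitrarily close to 1.

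*Proof.* Apply Lemma 2 to $y=\sum_i2^{-i}V_i+2^{-d-1}$, with accuracy $2^{-d-3}$. Suppose that the first $i-1$ gates have been constructed. By (A), the score $S_i$ can be brought within $2^{-d-2}$ of

$$y-\sum_{l<i}2^{-l}V_l-2^{-i}.$$

This number is at least $2^{-d-1}$ if $V_i=1$, and at most $-2^{-d-1}$ if $V_i=0$. ■

These $d$ gates are the *output units*, and all other units are *reserved*. When the output units work in the mirror variable, we apply Lemma 3 to the complementary bits.

We next show that the computation ends at attractors. Let $\omega$ be a binary word indexed by the reserved units. We say that the network *stores* $(v,\omega)$ *with accuracy* $\varepsilon$ if there is an attracting fixed point $p_v$ such that

$$\|p_v-(v,\omega)\|\le\varepsilon,\qquad \|\varphi(v,\omega)-(v,\omega)\|\le\varepsilon,\qquad (v,\omega)\in\mathrm{Dom}(p_v).$$

The second inequality is the associative condition (27) of Niijima (1996).

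Some of our networks have a reserved unit $L$ with bounded weights and $\omega_L=0$. The other reserved units are called *saturated*. For $v\in\{0,1\}^d$, let $Q_v\subset[0,1]^n$ be the box defined as follows.

- Output unit $i$, in the variable in which it works, lies in that one of $I_0,I_1$ which corresponds to $v_i$.
- $x_L\le\varepsilon$.
- $|x_i-\omega_i|\le e^{-\Lambda/4}$ for each saturated unit.

**LEMMA 4.** Suppose that all weights are $O(\Lambda^N)$, that the output gains are large in terms of $\varepsilon$, and that the following hold on $Q_v$.

(i) Each output unit has the drive $\beta^*+o(1)$, and its weights from the other output units and from $L$ are $o(1)$.

(ii) Each saturated unit satisfies $(2\omega_i-1)(W_i\cdot x-\theta_i)\ge\Lambda/3$.

(iii) $\varphi_L\le\varepsilon$, and the weights into $L$ from units that are not saturated have total modulus at most 1.

Then, for large $\Lambda$, the network stores $(v,\omega)$ with accuracy $\varepsilon$, and $Q_v\subset\mathrm{Dom}(p_v)$.

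*Proof.* The hypotheses give $\varphi(Q_v)\subset Q_v$. Multiply the saturated coordinates by $\Lambda^{N+1}$, and consider the absolute row sums of the Jacobian in these coordinates.

For a saturated unit the sum is $O(\Lambda^{2N+1}e^{-\Lambda/3})$. For $L$ it is at most $1/4+o(1)$. For an output unit it exceeds the contraction factor on $I_0$ or $I_1$ by $o(1)$. So $\varphi$ is a contraction of $Q_v$. This box contains $(v,\omega)$ and has diameter at most $\varepsilon$. ■

## 4. AUTOASSOCIATIVE MEMORY NETWORK

In this section the input is the initial state of (1), and the recalled pattern is the limit of the orbit. Weights that are not mentioned are zero.

**THEOREM 1.** Let $n\ge7$, $d=n-6$ and $\omega=(1,1,1,0,0,0)$. Let $\Omega$ be a finite subset of $\{x\in R^n\mid x_n>0\}$, let $F:\Omega\to\{0,1\}^d$ be any mapping, and let $\varepsilon>0$. There is a network (1) with $n$ units that stores every pattern $(v,\omega)$ with accuracy $\varepsilon$ and satisfies

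$$x\in\mathrm{Dom}(p_{F(x)})\qquad\text{for all }x\in\Omega .$$

*Proof.* The first $d$ units are the output units. The others are $A,B,P,L,G,C$, in this order, so that $x_C=x_n$.

*Starting the gates.* Unit $C$ has no inputs and has the threshold $\Lambda$. Unit $G$ has the threshold $\Lambda$ and the weight $\Lambda^2$ from $C$. Up to exponentially small errors, $x_C(t)=0$ for $t\ge1$, while $x_G(1)=1$ and $x_G(t)=0$ for $t\ge2$.

The units $P,A,B$ and the output units are gates of gain $\Lambda$. Each has the constant term $\beta^*$ in its drive, the weight $-\Lambda^2$ from $C$, and the weight $z^*-\beta^*+\eta S_0$ from $G$.

Since $x_C(0)>0$, every gate is exponentially close to 0 at time 1. By (2),

$$z(2)=z^*+\eta S_0+b(1)$$

up to a negligible error, where $b(t)$ denotes the input from its sources. We apply Lemma 1 with time 2 as the origin. The score is then $S_0+\lim\eta^{-1}\sum_{t\ge1}\lambda^{1-t}b(t)$.

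*Reading the input.* Give $L$ a positive weight vector $w$, with sum at most 1, such that $w\cdot x$ is injective on $\Omega$. Choose its threshold $Z$ so that $\varphi_L\le\varepsilon$ on the cube.

At each fixed time $t\ge1$, all gates tend to 0 as $\Lambda\to\infty$. So $x_L(t)$ has a limit $y(t)$, where

$$y(1)=f(w\cdot x-Z),\qquad y(t+1)=f\bigl(w_Ly(t)+w_G\mathbf 1[t=1]-Z\bigr).$$

Each $y(t)$ is a strictly increasing function of $w\cdot x$, and $y(t)$ converges geometrically to a constant $y_\infty$.

Feed $L$ to $P$ with the weight $\eta$. For any constant $c_0$, a suitable $S_0$ gives

$$S_P=c_0+\sum_{t\ge1}\lambda_P^{1-t}(y(t)-y_\infty).$$

For large $c_0$, this tends to a positive injective function on $\Omega$ as $\lambda_P\downarrow1$. Hence the code $D_P$ is injective for $\lambda_P$ close to 1, also after a slight rescaling for regularity.

*Recall.* Now $F$ is a function of $D_P$. We construct $A,B$ and the output units by Lemma 3. By Lemma 1(d), the orbit of $x$ enters $Q_{F(x)}$.

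On every box $Q_v$, the drives of all gates are $\beta^*+o(1)$, and the arguments of $f$ for $C$ and $G$ are $-\Lambda+o(1)$. Thus Lemma 4 applies. ■

For example, take any set of patterns ending in $\omega$, however large. Take any noise with finitely many gray levels that leaves the last pixel positive. Then exact maximum likelihood recall is performed by some network (1). On binary images whose last bit is 1, recall may depend on parity or on connectedness.

We turn to inputs that fill a positive volume. Each output unit must now round its own pixel before it is used for the answer.

**THEOREM 2.** Let $n\ge9$, $d=n-8$ and $\omega=(1,1,1,1,1,0,0,0)$. Let $F:[0,1]^d\to\{0,1\}^d$ be measurable, and let $\varepsilon>0$. There is a network (1) with $n$ units that stores every pattern $(v,\omega)$ with accuracy $\varepsilon$ and satisfies

$$\mathrm{vol}\,\{x\in[0,1]^n\mid x\in\mathrm{Dom}(p_{F(x_1,\dots,x_d)})\}\ge1-\varepsilon .$$

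*Proof.* The reserved units are $A,B,P,J,K,L,G,C$. By Lusin's theorem there are $\sigma,\delta>0$ and a compact set $\Omega$ of volume greater than $1-\varepsilon/3$ with two properties. First, $x_C\ge\delta$ on $\Omega$. Second, $F$ agrees at any two points of $\Omega$ whose first $d$ coordinates differ by at most $\sigma$. Put $M=2/\delta$ and $h=Mx_C+x_J$, so that $h\ge2$ on $\Omega$.

*Step 1: the reserved units.* The units $C,G$ are as in Theorem 1. They start the gates $P,A,B,J,K$, of gain $\Lambda$, in the same way.

The gates $J$ and $K$ have no sources and have constant regular scores. Their delays are chosen so that they switch from 0 to 1 at times $T$ and $T+1$. The delay $T$ will be fixed last.

Unit $L$ has the weights $M$ from $C$ and 1 from $J$, and a threshold $Z$ such that $\varphi_L\le\varepsilon$ on the cube. Thus $x_L(1)=f(h-Z)$, while $x_L(t)\to f(-Z)$ for each fixed $t\ge2$.

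*Step 2: the output units.* Unit $i\le d$ has a fixed gain $\Gamma_i$ and escapes twice.

The first escape has the multiplier 2, and $z^*,\beta^*,\Phi,Y$ refer to it. The drive has the constant term $\beta^*$. It has the weights $-M\Gamma_i$ from $C$, $z^*-\beta^*$ from $G$, $u_i$ from $J$, and $u_i'$ from $K$.

The second escape is that of a gate in the mirror variable, with a multiplier $\lambda_i$ and time origin $T+1$. We write $\bar z^*,\bar\beta^*$ for its constants. Its sources are connected by the weights (8), which are $o(1)$.

If the reserved units are set to 0, the output units form a contraction of the product of their intervals $I_1$, with factor at most $1/2$. Let $x^\circ$ be its fixed point. We determine $u_i,u_i'$ by two linear conditions.

1. Suppose that the output units are at $x^\circ$, that $x_J=1$, and that the other reserved units are 0. Then the next value of $\bar z$ is $\bar z^*+\eta S_0$.
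2. Suppose that $x_J=x_K=1$ and $x_C=x_G=0$. Then the mirror drive (3) is $\bar\beta^*$ plus the weighted signals of the sources.

The first condition fixes $u_i=-\Gamma_i+O(\ln\Gamma_i)$, and the second fixes $u_i'=O(1)$. Both weights have limits as $\Lambda\to\infty$ and then $\lambda_i\downarrow1$. These limits depend only on $\Gamma_i$. We use them in Steps 3 and 4.

*Step 3: the first escape.* Write $\Gamma=\Gamma_i$, and let $y_i(t)$ be the limit of $x_i(t)$ as $\Lambda\to\infty$. By (2),

$$z(1)=-\Gamma(h-x_i)+O(\ln\Gamma),\qquad z(2)=z^*+g(z(1)).$$

The error term does not depend on $x_i$, and $h-x_i\ge1$. For $t\ge2$ the limiting drive is $\beta^*$. Hence $y_i(t)=Y(2^{t-2-\tau_i})$, where

$$\tau_i=\log_2\frac{s_\Gamma}{\Phi^{-1}(z(2))}=\frac{\Gamma(h-x_i)}{\ln2}+O(\ln\Gamma). \tag{11}$$

Moreover $\partial\tau_i/\partial x_i=-(1+o(1))\Gamma/\ln2$ as $\Gamma\to\infty$.

Put $\delta'=\varepsilon/(9d)$, and remove from $\Omega$ the points where $\tau_i$ has distance less than $\delta'$ from the integers. For large $\Gamma$, this costs a volume of at most $3\delta'$ for each $i$. On the remaining set,

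$$a_i:=\sum_{t\ge1}\frac{Y(\infty)-y_i(t)}{Y(\infty)-Y(0)}=\lceil\tau_i\rceil+1+O(\Gamma^{-c}), \tag{12}$$

with constants independent of $\Gamma$.

To see (12), note that before the escape the differences $y_i(t)-Y(0)$, $t\ge2$, have sum at most $2Y(2^{-\delta'})$, by convexity of $Y$. At the escape we use (4). After it we use the contraction of $I_1$.

*Step 4: one code for all coordinates.* Choose $\rho\in(0,1/10)$ so that, on the range of $h$,

$$|f(h-Z)-f(h'-Z)|\le5\rho\quad\text{implies}\quad|h-h'|\le\sigma/2 .$$

For $i=1,\dots,d$ in turn, first put

$$R_i=3+\sum_{l<i}R_l\max_\Omega\lceil\tau_l\rceil .$$

Then take $\Gamma_i$ so large that $R_i$ times the error in (12) is at most $\rho/d$. By (11), we may also require that $\lceil\tau_i\rceil$ determines $h-x_i$ within $\sigma/2$.

Feed $L$ to $P$ with the weight $\eta$. Feed unit $i$ to $P$ with the weight $-\eta R_i/(Y(\infty)-Y(0))$. By dominated convergence, the score of $P$ depends only on the limiting signals at fixed times.

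With a suitable $S_0$, this score tends to $c_0+f(h-Z)+\sum_iR_ia_i$ as $\lambda_P\downarrow1$, uniformly on $\Omega$. We take $c_0=1$. For $\lambda_P$ close to 1, the score is therefore positive and bounded independently of $\lambda_P$. Up to a constant, it is within $2\rho$ of

$$\Sigma=f(h-Z)+\sum_iR_i\lceil\tau_i\rceil .$$

Take $\lambda_P$ so close to 1 that inputs with the same code $D_P$ have scores within $\rho$ of each other. Their values of $\Sigma$ then differ by at most $5\rho<1$. All their integers $\lceil\tau_i\rceil$ agree, since a largest index of disagreement would change $\Sigma$ by at least 2. It follows that their values of $h$ differ by at most $\sigma/2$, and their coordinates $x_i$ by at most $\sigma$. So $F$ is a function of $D_P$ on $\Omega$.

For all but countably many rescalings of $S_P$, the set where $\log_{\lambda_P}S_P$ is an integer is null. We use such a rescaling, which does not affect the preceding argument. Removing a further volume of at most $\varepsilon/3$ leaves a compact set $\Omega$ on which $P$ is regular. By continuity, $D_P$ is unchanged on $\Omega$ when the $\lambda_i$ are close enough to 1.

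*Step 5: the second escape.* Construct $A,B$ and the output gates by Lemma 3, with such $\lambda_i$. Choose the delays of $P,A,B$ and of the output gates relative to the time $T+1$. The scales $\eta$ of the output gates then do not depend on $T$. Finally choose the delay $T$ so large that $2^{-T}=o(\eta)$ for each of them.

After a bounded time the output units lie in their intervals $I_1$. Their inputs from reserved units are negligible from time 2 to time $T-1$. So at time $T$ they are within $o(\eta)$ of $x^\circ$.

Conditions 1 and 2 now give the hypotheses of Lemma 1 from time $T+1$ on. The orbit of each $x\in\Omega$ enters $Q_{F(x_1,\dots,x_d)}$. Condition 2 also gives hypothesis (i) of Lemma 4 on every box $Q_v$. The other two hypotheses hold as in Theorem 1. ■

The cone-like domain of Niijima (1996) at $p_v$ is a neighborhood of $p_v$. Hence every input recalled above belongs to the corresponding extended domain $D^q_\rho(p_v)$ for all large $q$. Although the domain for $q=0$ is convex, the domains for large $q$ can follow any of the partitions in Theorems 1 and 2.

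## 5. NETWORKS WITH INPUT GAINS

In Theorem 2, eight pixels are not read. We now read them all, still without adding a unit. For this we present the input through a diagonal affine mapping:

$$x(0)=E(x),\qquad E_i(x)=a_i+\gamma_ix_i,\quad\gamma_i>0. \tag{13}$$

**THEOREM 3.** Let $n\ge6$, $d=n-5$ and $\omega=(0,0,0,1,1)$. Let $\mu$ be any Borel probability measure on $R^n$, let $F:R^n\to\{0,1\}^d$ be Borel, and let $\varepsilon>0$. There are a mapping (13) and a network (1) with $n$ units that stores every pattern $(v,\omega)$ with accuracy $\varepsilon$ and satisfies

$$\mu\{x\mid E(x)\in\mathrm{Dom}(p_{F(x)})\}\ge1-\varepsilon .$$

*Proof.* The reserved units are $A,B,K,P,J$. By Lusin's theorem there are $\sigma>0$ and a compact set $\Omega$ with $\mu(\Omega)>1-\varepsilon/2$ such that $F$ agrees at points of $\Omega$ within distance $\sigma$.

*Step 1: every unit rounds its own coordinate.* All $n$ units start as gates at time 0. The affine initial value

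$$x_i(0)=Y(0)+\frac{\lambda}{\Gamma}\,\eta\,(x_i+c_i)$$

gives $z(0)=z^*+\eta(x_i+c_i+o(1))$.

The units other than $P$ have no sources in this first escape. We make their scores $x_i+c_i$ positive on $\Omega$. We take their multipliers so close to 1 that the code $D_i$ determines $x_i$ within $\sigma$.

As in Step 4 above, we rescale each score slightly and remove a set of small measure to make the gate regular. The same will be done for $P$. The total loss can be kept below $\varepsilon/2$.

Unit $P$ is fed by all the other units. By (A), its score can approximate

$$x_P+c_P+\sum_{i\ne P}R_iD_i .$$

We choose $c_P$ to make this positive. We let each $R_i$ exceed by 2 the total oscillation on $\Omega$ of $x_P$ and of the preceding terms.

Put $D_0=D_P-D_J$. If two inputs have the same $D_0$, the logarithms of their scores $S_P$ differ by at most $(1+\max D_J-\min D_J)\ln\lambda_P$. For $\lambda_P$ close to 1, they therefore have the same codes $D_i$, $i\ne P$, and their coordinates $x_P$ are within $\sigma$. So $F$ is a function of $D_0$ on $\Omega$.

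We choose the delays so that $A,B$ and the output units escape first, then $K$, then $J$, and then $P$, with gaps tending to infinity.

Unit $J$ has the gain $\Lambda^N$, and all other units have the gain $\Lambda$. We take $N$ so large that the error for $J$ in Lemma 1(c) is $O(\Lambda^{-2})$. This error remains negligible when it is multiplied by a weight $O(\Lambda)$.

*Step 2: restarting.* Let $T=k_J+D_J$ be the escape time of $J$. Give $K$ the weight $-2\Lambda$ from $J$. Up to negligible errors, $(x_J,x_K)$ equals $(1,1)$ at time $T$, and $(1,0)$ at all later times.

We use $A,B$ and the output units a second time, as gates in the mirror variable with time origin $T+1$. Each receives a weight $u$ from $J$ and a weight $u'$ from $K$. These are determined by two conditions on its mirror drive.

1. For $(x_J,x_K)=(1,1)$, it is $\bar z^*+\eta S_0$ plus the weighted signals of the sources.
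2. For $(x_J,x_K)=(1,0)$, it is $\bar\beta^*$ plus the same signals.

By (3), $u=-\Lambda+O(\ln\Lambda)$ and $u'=O(1)$.

The escape of $K$ changes the drives of these units only by $O(1)$, so they stay in $I_1$ up to time $T$. At that time their mirror variables are exponentially small, and $x_P$ is negligible. Hence $\bar z(T+1)=\bar z^*+\eta S_0$ up to a negligible error, and Lemma 1 applies again.

Measured from $T+1$, the signal of $P$ has the delay $k_P-k_J-1$ and the code $D_0$. So Lemma 3 provides gates that compute $F$.

*Step 3: compatibility.* We check that the second circuit does not disturb the first. During the first escape of the restarted units, the terms $ux_J$ and $u'x_K$ are negligible. We take the second delays so large that the weights (8) of the second circuit are $o(\eta)$ for every scale $\eta$ of the first escapes. Thus the first codes are unchanged.

The sources of $P$ change again only after time $T$, and $J$ does not change again. As noted before (8), this does not affect $S_P$.

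The orbit of $E(x)$ therefore enters $Q_{F(x)}$ for each $x\in\Omega$. On every box $Q_v$, the restarted units have the mirror drives $\bar\beta^*+o(1)$. The units $P$ and $J$ have bounded drives, and $K$ has the drive $-2\Lambda+O(1)$. Lemma 4, without a unit $L$, completes the proof. ■

The exceptional set cannot be dispensed with. By the theorem of Beise and Dias Da Cruz (2020) quoted in Section 1, a domain of attraction of (1) that contains a sphere contains its interior.

If the state is read by an affine mapping, real values can be produced as well.

**THEOREM 4.** Let $\ell\ge1$ and $n\ge3\ell+3$. Let $\mu$ be a Borel probability measure on $R^n$, let $F:R^n\to R^\ell$ be Borel, and let $\varepsilon>0$. There are a mapping (13), a network (1) with $n$ units, an integer $q$ and an affine mapping $H:R^n\to R^\ell$ such that

$$\mu\{x\mid\|H(\varphi^q(E(x)))-F(x)\|\le\varepsilon\}\ge1-\varepsilon .$$

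The statement is false for networks with fewer than $n$ units, even if $E$ may be any affine mapping.

*Proof.* Take a compact set $\Omega$ of measure greater than $1-\varepsilon/2$ on which $F$ is continuous. Choose $\sigma$ so that $F$ varies by at most $\varepsilon/2$ between points of $\Omega$ within distance $\sigma$. Step 1 of Theorem 3 then gives a function $y=(y_1,\dots,y_\ell)$ of $D_0$ that is within $\varepsilon/2$ of $F$.

Apart from $P,J,K$, we have at least $3\ell$ units. For each $j\le\ell$ we restart three of them, as in Steps 2 and 3. Two are the gates of Lemma 2 for an affine rescaling of $y_j$. By (A), the third can have a score $S_j$ arbitrarily close to $y_j+c_0$, where $c_0$ makes all these numbers positive. We give the $\ell$ third gates a common multiplier $\lambda$ and a common delay.

Choose a relative time $t_1$ as in Lemma 1(a), and put $q=k_J+1+t_1$. At time $q$, these gates have run for $t_1-D_J$ steps. Their mirror variables therefore satisfy

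$$\frac{\Lambda}{\eta\lambda^{t_1+1}}\bigl(\bar x(q)-Y(0)\bigr)=\lambda^{-D_J}S_j+o(1).$$

The left side is an affine function of $x(q)$. For $\lambda$ close to 1 and $\Lambda$ large, the right side is within $\varepsilon/2$ of $y_j+c_0$. This defines $H$.

With fewer than $n$ units, $E$ is constant on the lines of some direction, and so is $H\circ\varphi^q\circ E$. Let $\mu$ be the volume on the unit cube, and let $F_1(x)=\sum_ix_i^2$. On each line, the set where $F_1$ is within $\varepsilon$ of a given constant has length at most $2\sqrt{2\varepsilon}$. So the approximation holds only on a volume $O(\sqrt\varepsilon)$, with a constant depending on $n$ alone. ■

For bounded $F$, clipping the output turns Theorem 4 into approximation in $L^p(\mu)$ for every finite $p\ge1$.

## 6. CONCLUDING REMARKS

Feedback removes almost every restriction on the recall rule of a single logistic layer. On a finite set of inputs with positive last coordinate, the rule is arbitrary. On the cube, it is arbitrary up to small volume if eight coordinates are ignored. With input gains, no coordinate has to be ignored. For scalar functions of at least six variables, using the same weights at every step costs no width in approximation in measure.

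These are existence theorems, and they give no practical learning algorithm. The whole table is held in the real number $\alpha$ of Lemma 2, so the required precision and the recall time can be enormous. We claim no robustness to noise in the weights or in the dynamics. The weights are asymmetric and include self-connections. The stored patterns share five, six or eight fixed bits. They satisfy Niijima's associative condition, but we do not claim the additional smallness conditions of his Theorems 2–4. Attraction is proved directly in Lemma 4.

Two questions remain open. The first is whether Theorem 2 holds for rules that depend on all $n$ coordinates, without input gains. The second is how far the condition $n\ge3\ell+3$ in Theorem 4 can be relaxed toward the necessary condition $n\ge\ell$.

## REFERENCES

- Beise, H.-P. & Dias Da Cruz, S. (2020). Topological properties of basins of attraction of width bounded autoencoders. arXiv:2011.04923.
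- Cai, Y. (2023). Achieve the minimum width of neural networks for universal approximation. *International Conference on Learning Representations*.
- Kilian, J. & Siegelmann, H. T. (1996). The dynamic universality of sigmoidal neural networks. *Information and Computation*, **128**, 48–56.
- Maass, W. (1997). Fast sigmoidal networks via spiking neurons. *Neural Computation*, **9**, 279–304.
- Minsky, M. L. & Papert, S. A. (1969). *Perceptrons*. Cambridge: MIT Press.
- Mostafa, H. (2018). Supervised learning based on temporal coding in spiking neural networks. *IEEE Trans. Neural Networks and Learning Systems*, **29**, 3227–3235.
- Niijima, K. (1996). Learning of associative memory networks based upon cone-like domains of attraction. *DOI Technical Report*, **126**, Kyushu University.
- *Optimal all-time approximation and width separation in fixed ReLU recurrences* (2026). arXiv:2612.30035.
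- Shen, Z., Yang, H. & Zhang, S. (2021). Neural network approximation: Three hidden layers are enough. *Neural Networks*, **141**, 160–173.
- Yarotsky, D. (2021). Elementary superexpressive activations. *International Conference on Machine Learning*.
- Zhang, S., Lu, J. & Zhao, H. (2023). On enhancing expressive power via compositions of single fixed-size ReLU network. *International Conference on Machine Learning*. arXiv:2301.12353.
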